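# Clamped RW-Flow: Globally Convergent One-Step Generation on Compact Manifolds via Topological Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-step generator on a compact manifold can be trained along the velocity field of the Sinkhorn divergence, and the costs that make this field identifiable are known. Identifiability does not imply that training reaches the target. We prove that training does reach it once two data-independent penalties are added, and we characterize the costs for which this holds. The mechanism is topological: a generator homotopic to the identity has degree one, so it can abandon a region only by making its Jacobian determinant large. With a one-sided penalty on this determinant and a universal Gibbs kernel, *every stationary generator is a global minimizer*. We then analyze gradient flow on all weights of a smooth network with a spectral skip connection, adding a Sobolev penalty and relaxing both penalties over time. For an identifiable $C^1$ cost on any compact, connected manifold, the model converges to *every* target from *every* admissible initialization if and only if the Gibbs kernel is positive definite. No noise is injected, and nothing is assumed about the trajectory. The heat, Matérn, subordinated heat and chordal costs satisfy the criterion. The squared geodesic cost on spheres and tori fails it at every regularization strength.

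## 1 Introduction

Drifting models (Deng et al., 2026) and W-Flow (Han et al., 2026) train a one-step generator by moving its outputs along a field that compares the model with the data. RW-Flow (Nurgulan et al., 2026) brings this approach to compact manifolds. Its main theorem states that the field is *identifiable*, meaning that it vanishes identically only at the target, exactly when the Gibbs kernel of the cost is nondegenerate.

Identifiability is sought so that training will not end at a wrong distribution, but it does not guarantee this. The objective is nonconvex in the generator, and the training loss can tend to zero while the model collapses to a point (Sec. 2). Existing convergence results concern the idealized flow of measures, special targets, or trajectories assumed to satisfy a gradient-dominance inequality (Sec. 4). We therefore ask: *which costs allow gradient-based training of the generator itself to reach every target?*

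Our answer uses a feature of the RW-Flow architecture. Its latent space is the data manifold, and its generator displaces each latent point continuously. The generator thus has degree one and covers the manifold, including the region where model mass is most lacking. We penalize large positive Jacobian determinants so that this region keeps a definite amount of mass. A reparametrization of the latent space can then enlarge that mass and lower the objective.

This leads to three results.

- Every stationary generator of the penalized objective is a global minimizer (Thm. 3.1).
- For a finite network, the error at an approximately stationary weight vector is bounded in terms of the two penalties (Thm. 3.2).
- As the penalties are relaxed, training with an identifiable $C^1$ cost converges to all targets, singular ones included, if and only if the Gibbs kernel is positive definite (Thm. 3.3).

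The convergence theorem concerns the penalized objective with exact gradients. Its rate is uniform over targets, but only logarithmic in training time and width. It establishes global convergence, and we make no claim of practical efficiency.

## 2 Background: RW-Flow

Let $(\mathcal M,g)$ be a compact, connected, smooth Riemannian manifold of dimension $d\ge1$, without boundary. The base distribution is the normalized volume $\mathrm{vol}$, and integrals with no indicated measure are taken against it. Fix $\varepsilon>0$ and a symmetric Lipschitz cost $c$, with Gibbs kernel $k=e^{-c/\varepsilon}$. Set

$$
\mathrm{OT}(q,p)=\min_{\pi\in\Pi(q,p)}\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,q\otimes p),
$$

$$
\mathcal S(q,p)=\mathrm{OT}(q,p)-\tfrac12\mathrm{OT}(q,q)-\tfrac12\mathrm{OT}(p,p).
$$

Let $u_{q,p}$ be the first dual potential of $\mathrm{OT}(q,p)$, extended to $\mathcal M$ by the soft-minimum formula. For a fixed target $p$, the first variation of $\mathcal S(\cdot,p)$ and the velocity field are

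$$
\Phi_q=u_{q,p}-u_{q,q},\qquad V_{q,p}=-\nabla\Phi_q .
$$

RW-Flow uses the generator $f_\theta(z)=\exp_z(P_zv_\theta(z))$, where $v_\theta$ is a network and $P_z$ is the projection onto $T_z\mathcal M$. With $q_\theta=(f_\theta)_\#\mathrm{vol}$, the loss is

$$
\mathcal L=\int d_g^2\Big(f_\theta,\ \texttt{stopgrad}\big(\exp_{f_\theta}(\eta V_{q_\theta,p}(f_\theta))\big)\Big).
$$

For $c\in C^1$ and small $\eta$, its gradient equals $2\eta\nabla_\theta\mathcal S(q_\theta,p)$ (see Lem. B.1). We therefore work with $\mathcal S(q_\theta,p)$.

The kernel is *nondegenerate* if $\sigma\mapsto k*\sigma$ is injective on finite signed measures. By Nurgulan et al. (2026), this is equivalent to identifiability. It is *positive definite* if all its Gram matrices are positive semidefinite. A kernel with both properties is *universal*. We use two facts from Feydy et al. (2019).

**(F1)** $\mathcal S$ is weakly continuous. The potential $u_{q,p}$ is $\mathrm{Lip}(c)$-Lipschitz and, modulo constants, depends continuously on $(q,p)$ in the uniform norm. If $c\in C^1$, differentiating the soft-minimum formula upgrades this to the $C^1$ norm.

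**(F2)** If $k$ is universal, then $\mathcal S\ge0$, and $\mathcal S(q_n,p)\to0$ if and only if $q_n\to p$ weakly. Moreover, $\mathcal S(\cdot,p)$ is convex, so for all probability measures $\nu$,

$$
\mathcal S(\nu,p)\ge\mathcal S(q,p)+\int\Phi_q\,d(\nu-q).\tag{1}
$$

A small loss does not imply a small error. Let $c\in C^1$ and let $x_0$ minimize $x\mapsto\mathcal S(\delta_x,p)$, so that $V_{\delta_{x_0},p}(x_0)=0$. By Moser (1965), there are diffeomorphisms isotopic to the identity whose output laws tend to $\delta_{x_0}$. Along them $\mathcal L\to0$ by (F1), whatever the target is.

## 3 Clamped RW-Flow

We first introduce the Jacobian penalty and describe the resulting landscape (Sec. 3.1). We then state the convergence theorem for networks (Sec. 3.2) and apply it to specific costs (Sec. 3.3). All proofs are in App. B.

### 3.1 Stationary Generators on Compact Manifolds

By a *generator* we mean a $C^1$ map $f:\mathcal M\to\mathcal M$ homotopic to the identity. It need not be injective. Smooth RW-Flow generators qualify, through the homotopy $t\mapsto\exp_z(tP_zv_\theta(z))$.

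Let $J_f$ be the signed Jacobian determinant. If $\mathcal M$ is not orientable, we compute it from the degree-one lift of $f$ to the orientation cover. That lift commutes with the deck transformation, so its Jacobian descends to $\mathcal M$. In both cases the degree formula reads

$$
\int\varphi(f)\,J_f=\int\varphi\qquad\text{for every bounded Borel }\varphi.\tag{2}
$$

For a threshold $K\ge1$, define

$$
X_f=(J_f/K-1)_+,\qquad \mathcal J_K(f)=\int X_f^2,\qquad \mathcal E_K(f)=\mathcal S(f_\#\mathrm{vol},p)+\mathcal J_K(f).
$$

The penalty acts only where $f$ expands oriented volume by a factor larger than $K$.

**Definition 3.1.** A generator $f$ is *stationary* if $\frac{d}{dt}\big|_{0}\mathcal E_K(f\circ\tau_t)=0$ for the flow $\tau_t$ of every smooth vector field.

This includes all local minimizers in the $C^1$ topology and all smooth critical points.

**Theorem 3.1.** *Let $k$ be universal and let $p$ be any probability measure. Every stationary generator $f$ minimizes $\mathcal E_K$ over all generators, and*

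$$
\mathcal E_K(f)\le\inf_{\nu\ge\mathrm{vol}/K}\mathcal S(\nu,p)\le\frac{\mathcal S(\mathrm{vol},p)}{K}.
$$

*In particular, if $p\ge\mathrm{vol}/K$, then $f_\#\mathrm{vol}=p$.*

The homotopy assumption cannot be dropped, since constant maps satisfy the condition in Def. 3.1. The proof shows that stationarity makes the *pressure*

$$
P=\Phi_q\circ f-h_f,\qquad h_f=2X_f+X_f^2,\qquad q=f_\#\mathrm{vol},\tag{3}
$$

constant on the latent space. Eqn. 2 then converts this into a lower bound for every competitor.

### 3.2 Trainability via Positive Definiteness

Thm. 3.1 does not by itself give convergence. A network realizes only finitely many variations, and a training trajectory can become arbitrarily rough without approaching any stationary generator. We now address both difficulties.

**Network.** Let $(\lambda_i,\phi_i)$ be the eigenpairs of $-\Delta$, orthonormal in $L^2(\mathrm{vol})$. Let $a_\vartheta(z)$ be any finite vector of hidden features that is smooth in $z$ and in the Euclidean parameter $\vartheta$, such as the last hidden layer of a SiLU network. With $\theta=(W,\vartheta)$, set

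$$
v_\theta(z)=W\begin{pmatrix}a_\vartheta(z)\\ (\phi_i(z))_{1+\lambda_i\le N^2}\end{pmatrix}\in\mathbb R^D,\qquad f_\theta(z)=\mathrm{pr}\big(z+v_\theta(z)\big).
$$

There are two choices for $\mathrm{pr}$, each with a barrier function $b\ge1$.

- On a flat torus, we may take $D=d$, the quotient map, and $b\equiv1$. This is the exponential parametrization of RW-Flow.
- For any $\mathcal M\subset\mathbb R^D$, take the nearest-point projection on a tube $\{\mathrm{dist}(\cdot,\mathcal M)<\rho\}$, with $\rho$ smaller than the reach. Set $b=(1-\mathrm{dist}(\cdot,\mathcal M)^2/\rho^2)^{-d-1}$. This parametrization agrees with the exponential one to first order in $v_\theta$, and avoids its degeneracy at conjugate points.

We call $\theta$ *admissible* if $f_\theta$ is defined everywhere and homotopic to the identity. The *identity initialization* $W=0$ is always admissible. In the first case, every $\theta$ is.

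**Objective.** Fix an even integer $s\ge4$ with $s>d/2+1$. For $\ell\in(0,1]$, let

$$
\mathcal R_\ell(v)=\ell\|v\|_{H^1}^2+\ell^{2s-1}\|v\|_{H^s}^2+\ell\int b(z+v(z)),
$$

$$
\mathcal E(\theta)=\mathcal S(q_\theta,p)+\mathcal J_K(f_\theta)+\mathcal R_\ell(v_\theta).
$$

In the absence of hidden features, the Sobolev terms are a frequency-dependent weight decay. Our stopping rule is

$$
|\nabla_\theta\mathcal E|\le N^{-4}\qquad\text{and}\qquad\langle W,\nabla_W\mathcal E\rangle\le N^{-4}.\tag{4}
$$

Put $\kappa=(sd+1)(d+2)+3s+1$.

**Theorem 3.2.** *Let $c\in C^1$, let $k$ be universal, and let $N\ge\ell^{-\kappa}$. If an admissible $\theta$ satisfies Eqn. 4 and $\mathcal E(\theta)\le E$, then*

$$
\mathcal S(q_\theta,p)\le\int h_{f_\theta}+C\big(K^2\,\mathcal R_\ell(v_\theta)\big)^{1/(2d+1)}.
$$

*The constant $C$ depends only on $\mathcal M$, $\mathrm{pr}$, $s$, $\mathrm{Lip}(c)$ and $E$.*

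Since $\int h_f\le2\sqrt{\mathcal J_K}+\mathcal J_K$, the model can stall far from the target only while it pays for one of the penalties. Relaxing that penalty then lowers the objective. This suggests the following schedule.

> **Algorithm 1: Clamped RW-Flow.** Given admissible weights, $K_1\ge1$ and $\ell_1\in(0,1]$, repeat for $n=1,2,\dots$:
>
> 1. Set $K=K_1n^{1/4}$, $\ell=2^{1-n}\ell_1$ and $N=\ell^{-\kappa}$. Newly added eigenfunctions receive weight zero.
> 2. Follow $\dot\theta=-\nabla_\theta\mathcal E(\theta)$ until Eqn. 4 holds.
> 3. Record $q_n=q_\theta$.

**Definition 3.2.** A cost is *trainable* if, for every target $p$ and every admissible initialization, every run of Alg. 1 satisfies $q_n\to p$ weakly.

**Theorem 3.3.** *Let $c$ be a symmetric $C^1$ cost with an identifiable velocity field. Fix any hidden architecture and any $K_1,\ell_1$. Every stage of Alg. 1 ends in finite time, and the following are equivalent:*

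*(a) $k$ is positive definite;*

*(b) $c$ is trainable;*

*(c) from the identity initialization, $q_n\to p$ for every target with a positive continuous density.*

*When these hold,*

$$
\mathcal S(q_n,p)\le C\,n^{-1/(4d+20)},
$$

*where $C$ depends only on $\mathcal M$, $\mathrm{pr}$, $s$, $\mathrm{Lip}(c)$, $K_1$ and an upper bound on the initial objective. The first $n$ stages use total time and width $2^{O(n)}$.*

From the identity initialization, $C$ is therefore independent of the target and of the hidden network. The following corollary separates the roles of the two penalties.

**Corollary 3.4.** *Let $c\in C^1$ and let $k$ be universal. Run Alg. 1 without the Jacobian penalty. Every weak limit point $q$ of $(q_n)$ minimizes $\mathcal S(\cdot,p)$ among probability measures supported in $\operatorname{supp}q$. In particular, $q=p$ if $\operatorname{supp}p\subset\operatorname{supp}q$.*

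Thus the Sobolev penalty ensures that the retained modes are weighted optimally, and the Jacobian penalty ensures that none is lost.

### 3.3 Cost Functions on Compact Manifolds

The necessity of positive definiteness requires neither differentiability nor a particular optimizer.

**Proposition 3.5.** *Let $c$ be symmetric and Lipschitz, and suppose that $k$ is not positive definite. Then some target $p$ with a positive continuous density satisfies $\mathcal S(\mathrm{vol},p)<0$. Start from the identity and replace step 2 of Alg. 1 by any procedure that does not increase $\mathcal E$. The model then stays outside a fixed weak neighborhood of $p$.*

Tab. 1 applies our results to the costs of Nurgulan et al. (2026), from which we take the identifiability and universality statements. The Matérn cost is $C^1$ for $\nu>1/2$, by dominated convergence and the gradient bound in their appendix. The geodesic Gaussian kernel is never positive definite on a space containing an isometric circle (Da Costa et al., 2023).

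**Table 1: Identifiability and trainability.** Spectral kernels are untruncated.

| Cost | Manifold | Identifiable for | Conclusion |
|---|---|---|---|
| Heat, subordinated heat, Matérn ($\nu>\frac12$) | any | all $\varepsilon$ | trainable |
| Chordal | any embedded | all $\varepsilon$ | trainable |
| Geodesic | $\mathbb S^d$ | all $\varepsilon$ | Thm. 3.1 applies; the cost is not $C^1$ |
| Squared geodesic | $\mathbb S^d$, $\mathbb T^d$ | all but countably many $\varepsilon$ | descent misses some target, for every $\varepsilon$ |

The error in the last row may be small, so it does not contradict the good empirical performance reported for that cost.

## 4 Related Work

**One-Step Generation on Manifolds.** Esteban-Casadevall et al. (2026), Nurgulan et al. (2026) and Li et al. (2026) develop drifting and Wasserstein-flow objectives on manifolds. Their guarantees concern identifiability or energy dissipation.

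**Convergence of Flows of Measures.** Carlier et al. (2024) ask whether the Sinkhorn flow reaches its target. Hardion and Lacombe (2026) treat Gaussian measures, and Feng (2026) bounds the long-time error for compactly supported ones. For kernel discrepancies on the torus, Chizat et al. (2026) prove global convergence for the Coulomb kernel and local convergence for smoother Riesz kernels. These flows do not involve a parametrized generator.

**Convergence of Generator Training.** Push-forward objectives are generally nonconvex (de Lara et al., 2024), and Yang (2022) compares their critical points with those of the Wasserstein flow. Global guarantees exist for special realizable models (e.g., Lei et al., 2020). Closest to our goal, Kang et al. (2026) prove global convergence of preconditioned MMD descent under gradient-dominance and projection-residual assumptions along the trajectory. Liang et al. (2026) assume a Polyak–Łojasiewicz inequality. We know of no published unconditional guarantee for arbitrary targets on compact manifolds.

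**Regularization and Variational Tools.** The word "clamping" comes from Odena et al. (2018), who control the conditioning of GAN generators empirically. Kobayashi et al. (2024) study measure fitting under Sobolev budgets. Constancy of pressure and the use of the determinant as a null Lagrangian are classical in continuum mechanics (Ball, 1977), and Evans et al. (2005) study gradient flows of determinant energies. Our schedule is a discrete form of the monotonicity argument of Struwe (1988). Lem. B.4 adapts a duality argument of Davie and Øksendal (1982). The expansion behind Prop. 3.5 agrees with the Hessian formula of Lavenant et al. (2024).

## 5 Conclusion

On a compact manifold, the degree of a generator and a one-sided Jacobian penalty together remove all spurious stationary generators. This yields a globally convergent training procedure, and positive definiteness determines exactly which identifiable $C^1$ costs it works for. Polynomial rates, fixed-size minibatches and the exponential parametrization on curved manifolds are not covered by our results.

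# Appendix

App. A fixes the norms used in the estimates, App. B gives the proofs, and App. C treats other energy functionals.

## A Notation

| Symbol | Meaning |
|---|---|
| $\Vert y\Vert_{H^j}$ | $\Vert(1-\Delta)^{j/2}y\Vert_{L^2}$, for $y:\mathcal M\to\mathbb R^D$ |
| $\langle y,y'\rangle_\ell$, $\Vert y\Vert_\ell$ | $\ell\langle y,y'\rangle_{H^1}+\ell^{2s-1}\langle y,y'\rangle_{H^s}$ and its norm |
| $\xi y$ | derivative of $y$ along the vector field $\xi$; we also view $\xi$ as $\mathbb R^D$-valued |
| $[\xi]_\ell$ | $\max_{1\le j\le s}\ell^{j-1}\Vert\xi\Vert_{C^j}$ |
| $y^{\rm lo}$, $y^{\rm hi}$ | spectral parts of $y$ with $1+\lambda_i\le N^2$ and $1+\lambda_i>N^2$ |
| $\mathcal R$ | $\mathcal R_\ell(v_\theta)$ |
| $d\mathcal E[y]$ | derivative of the objective, as a function of $v$, in the direction $y$ |

The splitting $y=y^{\rm lo}+y^{\rm hi}$ is orthogonal for all these inner products. Interpolation between $H^1$ and $H^s$, and the inequality $b\ge1$, give

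$$
\|y\|_{H^j}\le\ell^{1/2-j}\|y\|_\ell\quad(1\le j\le s),\qquad\|v_\theta\|_\ell^2\le\mathcal R,\qquad\ell\le\mathcal R.\tag{5}
$$

## B Proofs

### B.1 Derivatives of the Objective

**Lemma B.1.** *Let $f$ be a generator with pressure $P$, and let $\xi$ be a smooth vector field with flow $\tau_t$. Then*

$$
\frac{d}{dt}\Big|_0\mathcal E_K(f\circ\tau_t)=-\int P\operatorname{div}\xi.\tag{6}
$$

*If $c\in C^1$, then $f\mapsto\mathcal S(f_\#\mathrm{vol},p)$ is continuously differentiable on continuous maps, with derivative $\delta f\mapsto\int\langle\nabla\Phi_q(f),\delta f\rangle$.*

*Proof.* Using each optimal pair of potentials as a competitor in the other dual problem gives

$$
\int u_{q,p}\,d(q'-q)\le\mathrm{OT}(q',p)-\mathrm{OT}(q,p)\le\int u_{q',p}\,d(q'-q).
$$

Apply this also to the self-transport term, one argument at a time. The quantity $|\mathcal S(q',p)-\mathcal S(q,p)-\int\Phi_q\,d(q'-q)|$ is then bounded by finitely many terms $|\int r\,d(q'-q)|$, where each $r$ is a difference of potentials. By (F1), $r\to0$ uniformly as $q'\to q$, and in $C^1$ if $c\in C^1$.

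For $q'=f'_\#\mathrm{vol}$, each term is at most $\mathrm{Lip}(r)\sup d_g(f,f')$. Together with (F1), this proves the second claim.

For $q'=(f\circ\tau_t)_\#\mathrm{vol}$, the total variation of $q'-q$ is $O(t)$, so each term is $o(t)$. The density of $(\tau_t)_\#\mathrm{vol}$ is $1-t\operatorname{div}\xi+O(t^2)$. Hence $\mathcal S$ contributes $-\int\Phi_q(f)\operatorname{div}\xi$.

Finally, let $\psi(J)=(J/K-1)_+^2$ and $j_t=J_{\tau_t}\circ\tau_t^{-1}=1+t\operatorname{div}\xi+O(t^2)$. A change of variables gives $\mathcal J_K(f\circ\tau_t)=\int\psi(J_fj_t)/j_t$. Its derivative at zero is

$$
\int\big(J_f\psi'(J_f)-\psi(J_f)\big)\operatorname{div}\xi=\int h_f\operatorname{div}\xi.\qquad\square
$$

### B.2 Proof of Theorem 3.1

By Eqn. 6 and connectedness, the continuous function $P$ equals a constant $P_0$. Let $\Psi=\Phi_q-P_0$, so that $\Psi\circ f=h_f\ge0$. Eqn. 2 forces $f$ to be surjective. Hence $\Psi\ge0$ on all of $\mathcal M$, and we can define

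$$
m=\tfrac2K\big(\sqrt{1+\Psi}-1\big),\qquad 0\le m\le\Psi/K .
$$

For $a\ge0$ and $y\in\mathbb R$,

$$
a+(y-1)_+^2\ge2\big(\sqrt{1+a}-1\big)y.\tag{7}
$$

Indeed, for $y\ge1$ the difference is $(y-\sqrt{1+a})^2$, and for $y\le1$ the right side is at most $a$. Equality holds when $a=2X+X^2$ with $X=(y-1)_+$.

Let $f'$ be any generator, with output law $q'$. Apply Eqn. 7 with $a=\Psi(f')$ and $y=J_{f'}/K$, and integrate using Eqn. 2:

$$
\int\Psi\,dq'+\mathcal J_K(f')\ge\int m(f')J_{f'}=\int m .
$$

For $f'=f$ this is an equality. Eqn. 1 now gives

$$
\mathcal E_K(f')\ge\mathcal S(q,p)-\int\Psi\,dq+\int m=\mathcal E_K(f).
$$

If $\nu\ge\mathrm{vol}/K$, then $\int\Psi\,d\nu\ge\int m$, and the same computation gives $\mathcal S(\nu,p)\ge\mathcal E_K(f)$. The last bound follows from convexity with $\nu=(1-1/K)p+\mathrm{vol}/K$. When $p\ge\mathrm{vol}/K$, take $\nu=p$ and use (F2). $\square$

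### B.3 Proof of Theorem 3.2

Write $v=v_\theta$, $f=f_\theta$ and $q=q_\theta$. Throughout, $c\in C^1$, $\theta$ is admissible and $\mathcal R\le E$. Constants $C$ have the dependence stated in the theorem. The four lemmas do not use positive definiteness, and they remain valid without the Jacobian penalty, with $h_f=0$.

Let $\mathcal G=\mathcal E-\|v\|_\ell^2$ be the nonquadratic part of the objective, and put $\kappa_0=(sd+1)(d+2)$.

**Lemma B.2 (A priori bounds).** *We have $|d\mathcal G[y]|\le C\ell^{-\kappa_0}\|y\|_{H^1}$ for all smooth $y$. For the projection parametrization,*

$$
\beta:=\min_z\big(1-\mathrm{dist}(z+v(z),\mathcal M)^2/\rho^2\big)\ge\ell^{sd+1}/C .
$$

*Proof.* Sobolev embedding and Eqn. 5 give $\|v\|_{C^1}\le C\ell^{-s}$. The function whose minimum is $\beta$ is therefore at most $2\beta$ on a ball of radius $\beta\ell^s/C$. Thus

$$
E/\ell\ge\int b(z+v)\ge\beta^{-d-1}(\beta\ell^s)^d/C,
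$$

which is the second claim.

It follows that $|\nabla b(z+v)|\le C\beta^{-d-2}\le C\ell^{-\kappa_0}$. The Jacobian is a polynomial of degree at most $d$ in $Dv$, whose coefficients are bounded together with their derivatives in $v$. Since $K\ge1$, the variation of $X_f^2$ is pointwise at most $C\ell^{-2ds}(|y|+|Dy|)$. By Lem. B.1 and (F1), the variation of $\mathcal S$ is at most $C\|y\|_{L^2}$. Add the three bounds and use $2ds\le\kappa_0$. $\square$

The next lemma shows that stationarity in the weights makes the pressure nearly constant at scales above $\ell$.

**Lemma B.3 (Approximate pressure balance).** *If $N\ge\ell^{-\kappa}$ and Eqn. 4 holds, then for every smooth vector field $\xi$,*

$$
\Big|\int P\operatorname{div}\xi\Big|\le C\,\mathcal R\,[\xi]_\ell .
$$

*Proof.* Normalize $[\xi]_\ell=1$.

*Step 1: a commutator estimate.* We claim that, for every smooth $y$,

$$
|\langle y,\xi y\rangle_\ell|\le C\|y\|_\ell^2.\tag{8}
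$$

Since $s$ is even, $L=(1-\Delta)^{s/2}$ is a differential operator. Integration by parts gives

$$
\langle y,\xi y\rangle_{H^s}=-\tfrac12\int|Ly|^2\operatorname{div}\xi+\int Ly\cdot[L,\xi]y .
$$

By the Leibniz rule and Eqn. 5,

$$
\|[L,\xi]y\|_{L^2}\le C\sum_{j=1}^s\|\xi\|_{C^j}\|y\|_{H^{s+1-j}}\le C\ell^{1/2-s}\|y\|_\ell .
$$

Hence $\ell^{2s-1}|\langle y,\xi y\rangle_{H^s}|\le C\|y\|_\ell^2$. The same integration by parts gives $|\langle y,\xi y\rangle_{H^1}|\le C\|\xi\|_{C^1}\|y\|_{H^1}^2$. This proves Eqn. 8.

*Step 2: reparametrizing the latent space.* Let $v_t(z)=\tau_t(z)-z+v(\tau_t(z))$, using the lifted flow on the torus. The generator of $v_t$ is $f\circ\tau_t$, and $\partial_tv_t|_{0}=\zeta:=\xi+\xi v$. By Eqn. 6,

$$
d\mathcal E[\zeta]=-\int P\operatorname{div}\xi-\ell\int b(z+v)\operatorname{div}\xi+2\langle v,\xi\rangle_\ell+2\langle v,\xi v\rangle_\ell .
$$

We have $\|\xi\|_\ell^2\le C\ell\le C\mathcal R$. With Eqn. 8, this bounds the last three terms by $C\mathcal R$. It remains to prove $|d\mathcal E[\zeta]|\le C\mathcal R$.

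*Step 3: the high frequencies of $v$ are small.* The network is linear in $W$, and its features contain the low eigenfunctions. Eqn. 4 therefore implies

$$
|d\mathcal E[y^{\rm lo}]|\le N^{-4}\|y\|_{L^2}\ \text{ for all }y,\qquad d\mathcal E[v]\le N^{-4}.
$$

Thus $d\mathcal E[v^{\rm hi}]\le C\ell^{-1}N^{-4}$. Since $s\ge4$, we also have $\|v^{\rm hi}\|_{H^1}\le N^{-2}\ell^{-s}\|v^{\rm hi}\|_\ell$. Lem. B.2 gives

$$
2\|v^{\rm hi}\|_\ell^2=d\mathcal E[v^{\rm hi}]-d\mathcal G[v^{\rm hi}]\le C\ell^{-1}N^{-4}+C\ell^{-\kappa_0-s}N^{-2}\|v^{\rm hi}\|_\ell .
$$

Consequently $\|v^{\rm hi}\|_\ell\le C\ell^{-\kappa_0-s}N^{-2}$.

*Step 4: the derivative along $\zeta$.* Decompose

$$
d\mathcal E[\zeta]=d\mathcal E[\zeta^{\rm lo}]+d\mathcal G[\zeta^{\rm hi}]+2\langle v^{\rm hi},\xi+\xi v^{\rm lo}\rangle_\ell+2\langle v^{\rm hi},\xi v^{\rm hi}\rangle_\ell .
$$

The bounds $\|\xi\|_{C^s}\le\ell^{-s}$, $\|v\|_{H^s}\le C\ell^{-s}$ and $\|v^{\rm lo}\|_{H^{s+1}}\le N\|v\|_{H^s}$ give

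$$
\|\zeta\|_{H^{s-1}}\le C\ell^{-2s},\qquad\|\zeta^{\rm hi}\|_{H^1}\le C\ell^{-2s}N^{-2},\qquad\|\xi+\xi v^{\rm lo}\|_\ell\le C\ell^{-2s}N .
$$

Each of the first three terms is therefore at most $C\ell^{-\kappa_0-3s}N^{-1}\le C\ell\le C\mathcal R$ in absolute value. By Eqn. 8, the fourth is at most $C\|v^{\rm hi}\|_\ell^2\le C\mathcal R$. $\square$

We want to test this estimate on a field that expands a prescribed latent set. That set may be very irregular, and a bounded function need not be the divergence of a Lipschitz field (McMullen, 1998). However, half of the set can always be expanded with uniform bounds.

**Lemma B.4 (Expanding half of a set).** *Let $Z\subset\mathcal M$ be Borel with $\mathrm{vol}(Z)>0$, and let $\ell\in(0,1]$. There are a function $\chi$ and a smooth vector field $\xi$ with*

$$
0\le\chi\le1_Z,\qquad\int\chi\ge\tfrac12\mathrm{vol}(Z),\qquad\operatorname{div}\xi=e^{\ell^2\Delta}\chi-\int\chi,\qquad[\xi]_\ell\le C,
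$$

*where $C$ depends only on $\mathcal M$ and $s$.*

*Proof.* For $j\ge1$, the heat kernel satisfies

$$
|\nabla_x^jH_t(x,y)|\le
\begin{cases}
C_j\,t^{-(d+j)/2}e^{-d_g(x,y)^2/(C_jt)},&t\le1,\\
C_j\,e^{-t/C_j},&t\ge1.
\end{cases}
$$

The first bound combines Hsu (1999) with the Gaussian upper bound (Grigor'yan, 2009). The second follows from the spectral gap.

For any $0\le\chi\le1$, define

$$
\xi=-\int_{\ell^2}^\infty\nabla e^{t\Delta}\chi\,dt .
$$

This field is smooth and has the required divergence. The heat kernel bounds give $\|\xi\|_\infty\le C$ and $\|\nabla^j\xi\|_\infty\le C\ell^{1-j}$ for $2\le j\le s$. It remains to choose $\chi$ so that $T\chi:=\nabla\xi$ is uniformly bounded.

By elliptic regularity, $T$ is bounded on $L^2$ uniformly in $\ell$. Its kernel $\mathsf T(x,y)=-\int_{\ell^2}^\infty\nabla_x^2H_t(x,y)\,dt$ is smooth and satisfies

$$
|\mathsf T(x,y)|\le C\,d_g(x,y)^{-d},\qquad|\nabla_x\mathsf T(x,y)|\le C\,d_g(x,y)^{-d-1}.
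$$

The Calderón–Zygmund theorem (Coifman and Weiss, 1971) states that an $L^2$-bounded operator with these kernel bounds, the derivative being taken in the integration variable, is of weak type $(1,1)$. We apply it to the adjoint $T^*$, componentwise in finitely many local frames. This gives a constant $C_0$, independent of $\ell$, such that

$$
\mathrm{vol}\{|T^*G|>t\}\le C_0\|G\|_{L^1}/t
$$

for all integrable 2-tensor fields $G$ and all $t>0$.

The set $\mathcal X=\{\chi:0\le\chi\le1_Z,\ \int\chi\ge\frac12\mathrm{vol}(Z)\}$ is convex and weakly compact in $L^2$. Given $\|G\|_{L^1}\le1$, let $\chi_G$ be the indicator of $Z\cap\{|T^*G|\le2C_0/\mathrm{vol}(Z)\}$. Then $\chi_G\in\mathcal X$, and

$$
\int\langle T\chi_G,G\rangle=\int\chi_G\,T^*G\le2C_0 .
$$

This pairing is bilinear, and it is separately continuous because $\mathsf T$ is smooth. The minimax theorem (Sion, 1958) yields

$$
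\min_{\chi\in\mathcal X}\|T\chi\|_\infty=\sup_{\|G\|_{L^1}\le1}\ \min_{\chi\in\mathcal X}\int\langle T\chi,G\rangle\le2C_0.\qquad\square
$$

**Lemma B.5 (Mass balance).** *Under the assumptions of Lem. B.3, every Borel set $B$ with $q(B)>0$ satisfies*

$$
\int\Phi_q\,dq\le\sup_B\Phi_q+\int h_f+\frac{C\mathcal R}{q(B)}.
$$

*Proof.* Apply Lem. B.4 to $Z=f^{-1}(B)$, and put $a=\int\chi\ge q(B)/2$. Both $h_f$ and $e^{\ell^2\Delta}\chi$ are nonnegative, so Lem. B.3 gives

$$
a\int P\le\int P\,e^{\ell^2\Delta}\chi+C\mathcal R\le\int\Phi_q(f)\,e^{\ell^2\Delta}\chi+C\mathcal R .
$$

The inequality $1-e^{-t}\le\sqrt t$, together with (F1) and Eqn. 5, shows that

$$
\|(e^{\ell^2\Delta}-1)(\Phi_q\circ f)\|_{L^2}\le\ell\|\nabla(\Phi_q\circ f)\|_{L^2}\le C\ell(1+\|v\|_{H^1})\le C(\ell+\sqrt{\ell\mathcal R})\le C\mathcal R .
$$

Since $e^{\ell^2\Delta}$ is self-adjoint and $\|\chi\|_{L^2}\le1$,

$$
a\int P\le\int\Phi_q(f)\chi+C\mathcal R\le a\sup_B\Phi_q+C\mathcal R .
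$$

Divide by $a$ and use $\int P=\int\Phi_q\,dq-\int h_f$. $\square$

*Proof of Theorem 3.2.* By (F2), all three terms of $\mathcal E$ are nonnegative, so $\mathcal R\le E$ and $\mathcal J_K\le E$. Let $B$ be the ball of radius $r\le1$ around a global minimizer of $\Phi_q$. The degree formula and the Cauchy–Schwarz inequality give

$$
r^d/C\le\mathrm{vol}(B)=\int_{f^{-1}(B)}J_f\le K\int_{f^{-1}(B)}(1+X_f)\le K\sqrt{q(B)}\,(1+\sqrt E).
$$

Hence $q(B)\ge r^{2d}/(CK^2)$. By Eqn. 1 with $\nu=p$, Lem. B.5 and the Lipschitz bound on $\Phi_q$,

$$
\mathcal S(q,p)\le\int\Phi_q\,dq-\min\Phi_q\le\int h_f+Cr+CK^2\mathcal R\,r^{-2d}.
$$

If $K^2\mathcal R\le1$, choose $r=(K^2\mathcal R)^{1/(2d+1)}$. Otherwise the claim follows from $\max\Phi_q-\min\Phi_q\le C$. $\square$

### B.4 Proof of Theorem 3.3

The objective does not increase within a stage. It also does not increase between stages, because $K$ grows, $\ell$ shrinks, and the added features leave $v_\theta$ unchanged. Let $E\ge1$ bound the initial objective minus $\inf_q\mathcal S(q,p)$. This infimum is finite by (F1), and it is zero when $k$ is universal. Then $\mathcal R\le E$ at all times.

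**Every stage ends.** By Lem. B.1, $\mathcal E$ is $C^1$ on the open set of admissible weights, so the gradient flow has local solutions. Every solution satisfies $\int|\dot\theta|^2dt\le E$, and so stays bounded on bounded time intervals. By Lem. B.2, the outputs stay uniformly inside the tube during a stage. The homotopy class is preserved by continuity. Every solution therefore extends to all times.

Let $\gamma=N^{-4}$. Split the times before Eqn. 4 first holds into $I_1=\{|\nabla_\theta\mathcal E|>\gamma\}$ and the remainder $I_2$. Then

$$
|I_1|\le E/\gamma^2,\qquad\int_{I_1}|\dot W|\,dt\le E/\gamma .
$$

On $I_2$ we have $\frac{d}{dt}|W|^2=-2\langle W,\nabla_W\mathcal E\rangle<-2\gamma$. If the stage starts at $W_0$, it follows that $|W|\le\bar W:=|W_0|+E/\gamma$ and

$$
2\gamma|I_2|\le|W_0|^2+2\bar WE/\gamma\le2\bar W^2 .
$$

The stage thus lasts at most $E/\gamma^2+\bar W^2/\gamma$. Since $\gamma=\ell^{4\kappa}$ decreases geometrically, the first $n$ stages last $O(2^{12\kappa n})$ in total. By Weyl's law, the number of spectral features is $O(N^d)=O(2^{d\kappa n})$.

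**(a) ⇒ (b).** The kernel is universal, so Thm. 3.2 applies. Let $e_n$, $\mathcal R_n$ and $A_n$ be the values of $\mathcal E$, $\mathcal R$ and $\int h_f$ at the end of stage $n$.

We first estimate the decrease caused by the change of parameters. Halving $\ell$ lowers $\mathcal R_n$ by at least half. With $\delta_n=\frac1{4(n+1)}$, the old threshold is at most $1-\delta_n$ times the new one. The excess $X=X_f$ is therefore replaced by some

$$
X'\le\big(X-\delta_n(1+X)\big)_+ .
$$

Where $X\ge\delta_n(1+X)$, we get $X^2-X'^2\ge\delta_nX(1+X)\ge\frac12\delta_nh_f$. Elsewhere $X\le2\delta_n$, so $h_f\le6\delta_n$. Since $X'\le X$ everywhere, integration gives

$$
e_n-e_{n+1}\ge\tfrac12\mathcal R_n+\tfrac12\delta_n(A_n-6\delta_n)_+ .\tag{9}
$$

On the other hand, Thm. 3.2 and the inequality $\mathcal J_K\le\int h_f$ give

$$
e_n\le2A_n+\mathcal R_n+C\big(\sqrt n\,\mathcal R_n\big)^{1/(2d+1)}.\tag{10}
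$$

Let $\alpha=1/(4d+20)$, so that $\alpha\le\frac1{24}$ and $\alpha\le\frac1{4d+2}$. There are two cases.

*Case 1: $\mathcal R_n\ge e_n/(n+1)$ or $A_n-6\delta_n\ge e_n/3$.* By Eqn. 9,

$$
e_{n+1}\le\Big(1-\frac{\alpha}{n+1}\Big)e_n\le\Big(\frac{n+1}{n+2}\Big)^{\alpha}e_n .
$$

*Case 2: both inequalities fail.* By Eqn. 10 and $e_n\le E$,

$$
e_n\le\tfrac23e_n+12\delta_n+\frac E{n+1}+Cn^{-1/(4d+2)} .
$$

Hence $e_{n+1}\le e_n\le Cn^{-\alpha}$.

In both cases $(n+2)^\alpha e_{n+1}\le\max\{(n+1)^\alpha e_n,\,C\}$. By induction, $\mathcal S(q_n,p)\le e_n\le Cn^{-\alpha}$. Weak convergence follows from (F2).

**(b) ⇒ (c)** is immediate, and **(c) ⇒ (a)** follows from Prop. 3.5. $\square$

### B.5 Proof of Corollary 3.4

Without the Jacobian penalty, every stage still ends and $e_n-e_{n+1}\ge\mathcal R_n/2$. Hence $\mathcal R_n\to0$. Suppose that $q_n\to q$ along a subsequence, and let $B$ be an open ball centered at $x\in\operatorname{supp}q$. Then $\liminf q_n(B)\ge q(B)>0$, so Lem. B.5 and (F1) give $\int\Phi_q\,dq\le\sup_B\Phi_q$. Shrinking $B$ shows that $\Phi_q\ge\int\Phi_q\,dq$ on $\operatorname{supp}q$. Eqn. 1 now yields $\mathcal S(\nu,p)\ge\mathcal S(q,p)$ for every $\nu$ supported there. $\square$

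### B.6 Proof of Proposition 3.5

Let $w$ be the symmetric potential of $\mathrm{OT}(\mathrm{vol},\mathrm{vol})$. Replacing $c(x,y)$ by $c(x,y)-w(x)-w(y)$ changes neither $\mathcal S$ nor the failure of positive definiteness. We may thus assume that $k*\mathrm{vol}=1$ and $\mathrm{OT}(\mathrm{vol},\mathrm{vol})=0$.

Since $k$ is continuous and not positive definite, its compact self-adjoint integral operator on $L^2(\mathrm{vol})$ has an eigenvalue $-a<0$. Let $\varphi$ be a corresponding eigenfunction with $\int\varphi^2=1$. It is continuous and orthogonal to the constants, so it changes sign. Because $k>0$, this forces $a<1$. For small $t\ne0$, set $p=(1+t\varphi)\mathrm{vol}$.

Let $\pi_0=k\,\mathrm{vol}\otimes\mathrm{vol}$ and

$$
\pi=\Big(1+t\,\frac{\varphi(x)+a\varphi(y)}{1-a^2}\Big)\pi_0 .
$$

The marginals of $\pi$ are $p$ and $\mathrm{vol}$. Using it as a competitor gives

$$
\frac{\mathrm{OT}(p,\mathrm{vol})}{\varepsilon}\le\mathrm{KL}(\pi\|\pi_0)-\mathrm{KL}(p\|\mathrm{vol})=\frac{t^2}2\Big(\frac1{1-a^2}-1\Big)+O(|t|^3).
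$$

In the dual problem for $\mathrm{OT}(p,p)$, take both potentials equal to $\varepsilon tr\varphi$, with $r=a/(1-a)$. Then

$$
\begin{aligned}
\frac{\mathrm{OT}(p,p)}{\varepsilon}&\ge2tr\int\varphi\,dp-\iint e^{tr(\varphi(x)+\varphi(y))}k\,dp\,dp+1\\
&=t^2\big(a(1+r)^2-r^2\big)+O(|t|^3)=\frac{a\,t^2}{1-a}+O(|t|^3).
\end{aligned}
$$

Combining the two bounds, for small $t\neq0$,

$$
\mathcal S(\mathrm{vol},p)=\mathcal S(p,\mathrm{vol})\le-\frac{\varepsilon a\,t^2}{2(1-a^2)}+O(|t|^3)<0 .
$$

Finally, consider $\mathcal E-\ell$. At the identity initialization it equals $\mathcal S(\mathrm{vol},p)$. Since $b\ge1$, it is always at least $\mathcal S(q_\theta,p)$, and it increases neither within nor between stages. Thus $\mathcal S(q_\theta,p)\le\mathcal S(\mathrm{vol},p)<0$ throughout training. As $\mathcal S(p,p)=0$ and $\mathcal S$ is weakly continuous, the model avoids a fixed neighborhood of $p$. $\square$

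## C Other Energy Functionals

The proofs of Thms. 3.1 and 3.2, of convergence in Thm. 3.3, and of Cor. 3.4 use the Sinkhorn divergence only through (F2), the chain rules of Lem. B.1, and the continuity and uniform Lipschitz bound of $\Phi_q$. They therefore apply unchanged to two further functionals.

**Squared Maximum Mean Discrepancy.** For a $C^1$ characteristic kernel $k$, the functional $\frac12\mathrm{MMD}^2(q,p)$ is convex, with $\Phi_q=k*(q-p)$.

**Smoothed KL Divergence.** Suppose in addition that $k>0$ and $k*\mathrm{vol}=1$, and write $\tilde q=k*q$. The functional $\mathrm{KL}(\tilde q\,\|\,\tilde p)$ is convex, with $\Phi_q=k*(\log(\tilde q/\tilde p)\,\mathrm{vol})$. The logarithm is uniformly bounded because $\min k\le\tilde q,\tilde p\le\max k$. The statement concerns the gradient of this functional, which involves one more smoothing than the drift of Esteban-Casadevall et al. (2026).

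In both cases, Alg. 1 converges to every target from every admissible initialization.
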